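# Low-Rank Fine-Tuning Attains the Joint Minimax Risk in Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning has access to the weights of a pretrained model, but not to the data behind them. We determine what this restriction costs in linear regression with $q$ outputs. First, we show that one target-independent checkpoint, followed by low-rank adaptation (LoRA), attains the minimax risk of training on both datasets, up to a factor $O(1+d_{\rm eff}/q)$ and an exponentially small term. Here $d_{\rm eff}$ is the effective input dimension. The result holds for all pairs of covariances, commuting or not, for all sample sizes, and for all bounded convex classes of signals and model shifts that are invariant under rotations of the outputs. Neither stage knows a population covariance, and nothing is assumed to have low rank. Next, we prove that no fine-tuning method improves this factor after standard pretraining, while full fine-tuning can lose a factor of the order of the dimension for every $q$. Finally, for power-law spectra with misaligned eigenvectors, we derive the exact scaling law in the number of outputs, and the rank that is necessary and sufficient to match joint training.

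## 1 INTRODUCTION

A pretrained model is usually adapted in one of two ways. Full fine-tuning updates every weight, possibly with a penalty on the distance to the checkpoint (L2-SP, Li et al., 2018). LoRA adds a low-rank correction to each weight matrix (Hu et al., 2022). LoRA is commonly viewed as a cheaper approximation of full fine-tuning, justified by the hypothesis that the two tasks differ by a low-rank matrix. Both methods discard the pretraining data, although replaying those data can improve downstream performance (Kotha and Liang, 2026). This raises two questions: when can the weights replace the data, and how should they be fine-tuned?

On the theoretical side, two-stage regression has been analyzed by J. Wu et al. (2022), Dar et al. (2024) and Kim et al. (2025). The natural benchmark is the *joint minimax risk*, the best worst-case risk achievable with both datasets. D. Wu et al. (2026) characterize it over ellipsoids, using an estimator that needs both datasets and their population covariances. Shabanzadeh, Wu and Mondelli (2026) show that ridge pretraining, followed by L2-SP or stochastic gradient descent (SGD), reaches the joint minimax exponent from a checkpoint that does not depend on the target. Their result concerns one output, a shared regression function, commuting power-law covariances, and a particular range of exponents and sample sizes. It leaves open whether such universality is special to aligned spectra.

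In this paper, we show that it is a general property of weight *matrices*, provided that the fine-tuning step has low rank. Our contributions are the following.

- **Universal optimality of LoRA.** Once the number of outputs $q$ is at least of the order of the effective dimension, a single checkpoint followed by LoRA attains the joint minimax risk for every target, up to a constant factor and an exponentially small term (Theorem 1). This covers covariance shift, model shift and non-ellipsoidal classes. Over the spectral-norm ball, plain ridge pretraining suffices (Theorem 2).

- **Limits of fine-tuning.** For smaller $q$, the loss factor in Theorem 1 cannot be improved. Full fine-tuning can lose a factor of the order of the input dimension, however large $q$ is (Theorem 3).

- **Scaling laws in width and rank.** We perturb the source covariance in the model of Shabanzadeh et al. (2026), keeping its spectral decay and the joint minimax rate. Full fine-tuning then drops to the target-only exponent. We find the optimal exponent for every $q$ (Theorem 4) and the optimal rank (Theorem 5).

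## 2 RELATED WORK

**Empirical works.** Aghajanyan et al. (2021) found that fine-tuning can succeed in low-dimensional subspaces, which motivated LoRA. Biderman et al. (2024) report that LoRA with small rank can fall short of full fine-tuning. Hernandez et al. (2021) and Zhang et al. (2024) measure how downstream performance scales with the model and the two datasets.

**Theoretical works.** The closest analysis of LoRA is by Zindari et al. (2026). They take the pretrained matrix as given, and show that LoRA can beat full fine-tuning in linear regression when the required update is nearly of low rank. Arunan J (2026) studies the sample complexity of low-rank updates, and Duranthon et al. (2026) analyze LoRA in a solvable attention model. Zhao et al. (2026) and Lim and Kolar (2026) study multi-output transfer under low-rank and sparsity assumptions. Here low rank is a consequence of pretraining, and the benchmark has access to the source data. Boharon and Dar (2026) point out that an unknown anisotropic source covariance obstructs the correction of pretrained models. Our fine-tuning step needs no information on that covariance. For one output, minimax rates over ellipsoids are given by Pathak et al. (2024) and D. Wu et al. (2026).

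Several of our tools are classical. The fine-tuning step is reduced-rank ridge regression (Mukherjee and Zhu, 2011), and Lemma 2 adapts the rank-selection argument of Bunea et al. (2011) and Giraud (2011). Our general checkpoint is a variant of the matrix Dantzig selector (Candès and Plan, 2011). The modulus in Theorem 1 is an operator-norm analogue of the sup-norm modulus of Donoho et al. (1995). That singular value shrinkage adapts to an unknown covariance or loss goes back to Efron and Morris (1972); see also Matsuda (2022).

## 3 PROBLEM SETUP

We observe independent source ($z={\rm sr}$) and target ($z={\rm tr}$) datasets, of sizes $n_{\rm sr}=m$ and $n_{\rm tr}=n$:
$$Y_z=X_zB_z+\Xi_z,\qquad B_z\in\mathbb R^{d\times q}.\tag{1}$$
The rows of $X_z$ are i.i.d. from a centered distribution $P_z$ with covariance $\Sigma_z$. The noise $\Xi_z$ has independent standard Gaussian entries; other known noise levels reduce to this case by rescaling. We call $q$ the *width*. We allow $d=\infty$, in which case $\mathbb R^d$ means $\ell_2$.

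**Assumption 1.** There is a constant $L$ such that, for $z\in\{{\rm sr},{\rm tr}\}$, $x\sim P_z$ and all $v$,
$$\operatorname{Tr}\Sigma_z\le L,\qquad \|\langle v,x\rangle\|_{\psi_2}^2\le L\,v^\top\Sigma_zv.$$

The second condition follows from the design assumption of Shabanzadeh et al. (2026), applied to rank-one matrices. Outside the power-law model, the constants in $\lesssim$ and $\asymp$ depend only on $L$. With $\|M\|_\Sigma=\|\Sigma^{1/2}M\|_F$, the risk per output is
$$\mathcal R(\hat B)=q^{-1}\,\mathbb E\|\hat B-B_{\rm tr}\|^2_{\Sigma_{\rm tr}}.$$

**Parameter classes.** Let $\mathcal K_{\rm op}=\{B:\|B\|_{\rm op}^2\le q\}$. On this ball the signal-to-noise ratio per output is at most $L$. A nonempty set $\mathcal K\subseteq\mathcal K_{\rm op}$ is *admissible* if it is closed, convex, and satisfies $\mathcal KO=\mathcal K$ for every orthogonal $q\times q$ matrix $O$. Examples are:

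- the ellipsoids $\{\|\Lambda^{1/2}B\|_F^2\le q\}$ with $\Lambda\succeq I$;
- Schatten-norm balls of radius at most $\sqrt q$;
- the shared-sparsity class $\{\sum_k\|B_{k\cdot}\|_2\le\sqrt q\}$;
- intersections of these sets.

Given admissible sets $\mathcal K$ for the signal and $\mathcal D$ for the model shift, define
$$\Theta=\{(B_{\rm sr},B_{\rm tr}):B_{\rm sr}\in\mathcal K,\ B_{\rm tr}-B_{\rm sr}\in\mathcal D\},\qquad \mathcal R^*=\inf_{\hat B}\sup_\Theta\mathcal R(\hat B).\tag{2}$$
The infimum is over all estimators that use both datasets and know $P_{\rm sr},P_{\rm tr},\mathcal K,\mathcal D$.

**Pretraining.** Set
$$G_z=X_z^\top X_z+I,\qquad \hat d_z=\operatorname{Tr}(X_zG_z^{-1}X_z^\top),\qquad d_z=\operatorname{Tr}[n_z\Sigma_z(n_z\Sigma_z+I)^{-1}]\le d.$$
We consider two checkpoints. The *spectral checkpoint* solves the convex program
$$\hat B_{\rm sr}\in\arg\min_{B\in\mathcal K}\big\|G_{\rm sr}^{-1/2}X_{\rm sr}^\top(Y_{\rm sr}-X_{\rm sr}B)\big\|_{\rm op},\tag{3}$$
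with ties broken by the smallest Frobenius norm. The *ridge checkpoint* is
$$\hat B_{\rm sr}=G_{\rm sr}^{-1}X_{\rm sr}^\top Y_{\rm sr}.\tag{4}$$

**Fine-tuning.** *Adaptive LoRA* returns $\hat B_{\rm tr}=\hat B_{\rm sr}+\hat\Delta$, where
$$\hat\Delta\in\arg\min_\Delta\Big\{\|Y_{\rm tr}-X_{\rm tr}(\hat B_{\rm sr}+\Delta)\|_F^2+\|\Delta\|_F^2+\mu\operatorname{rank}\Delta\Big\},\qquad\mu=25(q+\hat d_{\rm tr}).\tag{5}$$
*Rank-$r$ LoRA* replaces the last penalty by the constraint $\operatorname{rank}\Delta\le r$. It is the L2-SP objective minimized over updates $\Delta=UV^\top$ with $r$ columns in each factor. In both cases, $G_{\rm tr}^{1/2}\hat\Delta$ is a truncated singular value decomposition of $G_{\rm tr}^{-1/2}X_{\rm tr}^\top(Y_{\rm tr}-X_{\rm tr}\hat B_{\rm sr})$.

Pretraining does not use $P_{\rm tr}$, $n$ or $\mathcal D$. Adaptive LoRA uses only the checkpoint and the target sample.

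## 4 MINIMAX OPTIMALITY FOR GENERAL TARGETS

Define the modulus
$$\omega=\sup\Big\{q^{-1}\|B_{\rm tr}\|_{\Sigma_{\rm tr}}^2:\ (B_{\rm sr},B_{\rm tr})\in\Theta,\ \ n_z\|\Sigma_z^{1/2}B_z\|_{\rm op}^2\le q\ \text{ for }z\in\{{\rm sr},{\rm tr}\}\Big\}.\tag{6}$$
It is the largest target energy of a signal whose singular values lie below the noise level in both datasets.

**Theorem 1 (Universal optimality of LoRA).** *Let Assumption 1 hold and let $\mathcal K,\mathcal D$ be admissible. For all $m,n,q\ge1$, we have $\mathcal R^*\ge\omega/2400$, and the spectral checkpoint followed by adaptive LoRA satisfies*
$$\sup_\Theta\mathcal R(\hat B_{\rm tr})\lesssim\Big(1+\frac{d_{\rm sr}+d_{\rm tr}}q\Big)\omega+\frac{e^{-q}}n.\tag{7}$$
*In particular, if $q\gtrsim d_{\rm sr}+d_{\rm tr}$, its worst-case risk is $O(\mathcal R^*+e^{-q}/n)$.*

The width condition holds whenever $q\gtrsim d$, for instance for square weight matrices. For spectra $k^{-a}$ and $k^{-b}$ with $a,b>1$ and arbitrary eigenvectors, it reads $q\gtrsim m^{1/a}+n^{1/b}$. The additive term is negligible once $q\ge\log(1/\mathcal R^*)$.

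The proof is in Appendix A, and it shows where low rank comes from. The error of the checkpoint lies, up to scaling, in the parameter class and below the source noise level. Clipping its singular values in the target geometry keeps it in the class and puts it below the target noise level too. No estimator can recover such a signal, so the clipped error has energy $O(\mathcal R^*)$. Hence only $O(n\mathcal R^*)$ singular values are clipped on average, and LoRA corrects those components.

**Remark 4.1.** With $n=0$ and no fine-tuning, (7) holds without its last term. Thus, for $q\gtrsim d_{\rm sr}$, the checkpoint (3) is minimax up to constants for all test covariances at once, including $\Sigma_{\rm sr}$. Source-optimal training can be suboptimal for transfer (Hedges, 2026), but in wide models one checkpoint serves both goals at the level of minimax rates.

We next consider ridge pretraining. Let $S=(I+m\Sigma_{\rm sr})^{-1}$, let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $S^{1/2}\Sigma_{\rm tr}S^{1/2}$, and put
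$$\mathcal L=\operatorname{Tr}\big[\Sigma_{\rm tr}(I+m\Sigma_{\rm sr}+n\Sigma_{\rm tr})^{-1}\big]=\sum_j\frac{c_j}{1+nc_j},\qquad r_*=\#\{j:c_j>1/n\}.$$
By the law of inertia, $r_*$ counts the eigenvalues of $n\Sigma_{\rm tr}-m\Sigma_{\rm sr}$ that exceed one. It is the number of directions in which the target data are more informative than the source data.

**Theorem 2 (Ridge checkpoint).** *Let Assumption 1 hold, let $\mathcal K$ be admissible and $\mathcal D=\{0\}$. The ridge checkpoint followed by rank-$r_*$ LoRA satisfies*
$$\sup_\Theta\mathcal R(\hat B_{\rm tr})\lesssim(1+d_{\rm tr}/q)\,\mathcal L.$$
*Adaptive LoRA satisfies the same bound with an extra term $e^{-q}/n$. Moreover, $\mathcal R^*\lesssim\mathcal L$ always, and $\mathcal R^*\asymp\mathcal L$ if $\mathcal K=\mathcal K_{\rm op}$ and $q\ge d$.*

The proof is in Appendix B.

Lower bounds require a restriction on pretraining, since an arbitrary algorithm could write its dataset into the digits of the weights. We use the following definitions.

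- A pretraining algorithm is *standard* if the columns of $\hat B_{\rm sr}$ lie in the span of the source inputs, and rotating all inputs by $O$ turns $\hat B_{\rm sr}$ into $O\hat B_{\rm sr}$ in law. This covers ridge with any penalty, gradient descent and SGD started at zero, and (3) for Frobenius and spectral balls.
- A *weights-only procedure* is standard pretraining followed by any, possibly randomized, function of $(\hat B_{\rm sr},X_{\rm tr},Y_{\rm tr})$.
- A weights-only procedure is *column-wise* if column $i$ of its output depends only on $X_{\rm tr}$ and on column $i$ of $\hat B_{\rm sr}$ and $Y_{\rm tr}$.

The squared loss separates over columns. Hence full fine-tuning by L2-SP, gradient descent, SGD or Adam, with preset hyperparameters, is column-wise.

**Theorem 3 (Limits of fine-tuning).** *Let $32\le d<\infty$, $n\ge d^2$ and $m\ge dn$. Let $\mathcal D=\{0\}$, and let $\mathcal K$ be $\mathcal K_{\rm op}$ or $\{\|B\|_F^2\le q\}$. Take $P_{\rm tr}=\mathcal N(0,I/d)$ and $P_{\rm sr}=\mathcal N(0,(I-uu^\top)/d)$ for a unit vector $u$. Then $\mathcal R^*\lesssim1/n$ for every $u$. In contrast, in the worst case over $u$ and $\Theta$:*

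1. *if $q\le d/8$, every weights-only procedure has risk at least $d/(128qn)$;*
2. *for every $q$, every column-wise procedure has risk at least $d/(128n)$.*

The proof is in Appendix C. Thus the worst-case price of discarding the source data is of order $1+d/q$, and LoRA pays no more, up to the exponentially small term in (7). Full fine-tuning can pay a factor of order $d$ at every width.

## 5 SCALING LAWS FOR LOW-RANK FINE-TUNING

### 5.1 Power-law model

Let $d=\infty$, let the inputs be Gaussian, and let $\mathcal D=\{0\}$. Write $\bar k=2^{\lfloor\log_2k\rfloor}\asymp k$. For $a,b>1$ and $2s\ge b$, set
$$\Sigma_{\rm tr}=\operatorname{diag}(\bar k^{-b}),\qquad A=\operatorname{diag}(\bar k^{-a}),\qquad\mathcal K=\Big\{B:\sum_k\bar k^{2s-b}\|B_{k\cdot}\|_2^2\le q\Big\}.$$
For $q=1$ and $\Sigma_{\rm sr}=A$, this is the model of Shabanzadeh et al. (2026). We work in their regime, where the two datasets together give a better exponent than either one:
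$$m\asymp n^{\gamma_n},\qquad\delta:=b-a>1,\qquad1-\frac\delta{1+2s}<\gamma_n<1.$$
Define
$$K=\lceil(n/m)^{1/\delta}\rceil,\qquad\rho=\frac Kn\asymp n^{-\Gamma_{\rm TL}},\qquad\Gamma_{\rm TL}=\frac{\delta-1+\gamma_n}\delta,\qquad\Gamma_{\rm tr}=\frac{2s}{1+2s}.$$
Here $\Gamma_{\rm tr}<\Gamma_{\rm TL}$ is the target-only exponent. The lower bound on $\gamma_n$ gives $K^{2s+1}=o(n)$.

We now allow the eigenvectors to be misaligned. Let $\mathfrak S$ be the set of covariances $\Sigma_{\rm sr}$ with $\operatorname{rank}(\Sigma_{\rm sr}-A)\le K$ whose $k$-th eigenvalue lies in $[2^{-a}k^{-a},2^ak^{-a}]$ for all $k$. In this section $n$ is large. Constants depend on $a,b,s,\gamma_n$ and on the constants in $m\asymp n^{\gamma_n}$, but not on $q$.

### 5.2 Scaling law in the width

Let $\mathcal W$ be the smallest worst-case risk, over $\Sigma_{\rm sr}\in\mathfrak S$ and $B\in\mathcal K$, of a weights-only procedure. Define $\mathcal W_{\rm col}$ in the same way for column-wise procedures.

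**Theorem 4 (Scaling law in the width).** *For every $q\ge1$ and every $\Sigma_{\rm sr}\in\mathfrak S$, the joint minimax risk satisfies $\mathcal R^*\asymp\rho$. Furthermore,*
$$\mathcal W\asymp\rho+\min\Big\{\frac1n,\frac\rho q\Big\}^{\Gamma_{\rm tr}},\qquad\mathcal W_{\rm col}\asymp n^{-\Gamma_{\rm tr}}.$$
*For $q\ge K$, the rate $\mathcal W$ is attained by truncating the ridge checkpoint to its leading coordinates and applying rank-$2K$ LoRA to them.*

For $q\asymp n^{\gamma_q}$, this gives $\mathcal W\asymp n^{-\Gamma}$ with
$$\Gamma=\begin{cases}\Gamma_{\rm tr},&\gamma_q\le1-\Gamma_{\rm TL},\\ \Gamma_{\rm tr}\,(\Gamma_{\rm TL}+\gamma_q),&1-\Gamma_{\rm TL}\le\gamma_q\le\Gamma_{\rm TL}/(2s),\\ \Gamma_{\rm TL},&\gamma_q\ge\Gamma_{\rm TL}/(2s).\end{cases}$$
Narrow models gain nothing from pretraining in the worst case. At intermediate widths the exponent improves linearly in $\gamma_q$, and wide models match joint training. The lower bound on $\mathcal W_{\rm col}$ uses only rank-one perturbations of $A$. A single direction missing from the source data can therefore remove the entire improvement of full fine-tuning. The proof is in Appendix D.

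### 5.3 Scaling law in the rank

**Theorem 5 (Necessary rank).** *Let $\Sigma_{\rm sr}=A$ and $1\le r\le\min\{K,q/10\}$. Let $\hat B_{\rm sr}$ be any function of the source data, and let $\hat B$ be any estimator with $\operatorname{rank}(\hat B-\hat B_{\rm sr})\le r$. Then*
$$\sup_\Theta\mathcal R(\hat B)\gtrsim\frac{r^{1-\delta}}m\asymp\rho\,(K/r)^{\delta-1}.$$

The proof is in Appendix E. By Theorems 4 and 5, the smallest rank at which a wide model matches joint training is $\Theta((n/m)^{1/\delta})$. It increases with the fine-tuning data and decreases with the pretraining data.

## 6 CONCLUSIONS

In linear models with sufficiently many outputs, one pretrained weight matrix can replace the source data for every target, at the level of minimax risk. LoRA achieves this without knowing either covariance. Full fine-tuning does not, because it treats the outputs separately and cannot use them to locate the directions that pretraining missed. For power-law spectra, we obtain the exact orders of the width and rank that are required.

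**Future directions.** Our results concern the global minimizer of (5), squared loss, and isotropic noise of known level. It would be interesting to analyze gradient-based training of the LoRA factors, and to extend the theory to cross-entropy loss and to hidden layers.

# Appendix

## A PROOF OF THEOREM 1

We use two published facts.

**(F1)** (Gordon, 1985; Davidson and Szarek, 2001.) Let $Z$ be a $k\times q$ standard Gaussian matrix and let $\|M\|_{\rm op}\le1$. Then $\mathbb E\|MZ\|_{\rm op}\le\sqrt q+\|M\|_F$. If $k\le q$, then $\mathbb E\sigma_{\min}(Z)\ge\sqrt q-\sqrt k$. Both variables are 1-Lipschitz in $Z$. Hence each has variance at most one, and each one-sided deviation of size $t$ from the mean has probability at most $e^{-t^2/2}$.

**(F2)** (Koltchinskii and Lounici, 2017, Theorem 9.) Let $\hat\Sigma$ be the sample covariance of $n$ i.i.d. centered vectors that satisfy the sub-Gaussian condition of Assumption 1, with $\|\Sigma\|_{\rm op}\le1$. For $t\ge1$, with probability at least $1-e^{-t}$,
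$$\|\hat\Sigma-\Sigma\|_{\rm op}\lesssim\sqrt\epsilon+\epsilon,\qquad\epsilon=(\operatorname{Tr}\Sigma+t)/n.$$

We first control the random designs, then prove an oracle inequality for LoRA and a lower bound on $\mathcal R^*$, and finally connect the two through $\omega$.

**Lemma 1 (Random designs).** *Let $\zeta_z$ be the least number in $[1,\infty)$ with $n_z\Sigma_z+I\preceq\zeta_zG_z$. For every fixed matrix $M$,*
$$\mathbb E\zeta_z^4\lesssim1,\qquad\mathbb E\big[\zeta_z^2\|X_zM\|_F^2\big]\lesssim n_z\|M\|_{\Sigma_z}^2,\qquad\mathbb E[\zeta_z\hat d_z]\lesssim d_z.$$

*Proof.* Drop the index $z$. The vectors $(\Sigma+\alpha n^{-1}I)^{-1/2}x_i$ have a covariance of norm at most one and trace at most $nL/\alpha$. Apply (F2) with a large constant $\alpha$ and $t=cn$ for a small constant $c$. With probability at least $1-3e^{-cn}$,
$$X^\top X\succeq n\Sigma-\tfrac12(n\Sigma+\alpha I),$$
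and then $\zeta\le\alpha+2$. This probability bound is trivial if $cn<1$. Since $\zeta\le1+nL$ always, the first claim follows.

Minkowski's inequality and sub-Gaussianity give $(\mathbb E\|XM\|_F^4)^{1/2}\lesssim n\|M\|_\Sigma^2$. The second claim follows by Cauchy–Schwarz. The third follows from the second, because $\hat d\le\zeta\|X(n\Sigma+I)^{-1/2}\|_F^2$. ∎

**Lemma 2 (Oracle inequality).** *Fix a checkpoint $B_0$ and a decomposition $B_{\rm tr}-B_0=E_1+E_2$ with $\operatorname{rank}E_1\le r$. Adaptive LoRA started at $B_0$ satisfies*
$$q\,\mathcal R(\hat B_{\rm tr})\lesssim\|E_2\|_{\Sigma_{\rm tr}}^2+\frac{r(q+d_{\rm tr})+\|E_1\|_F^2+e^{-q}}n.\tag{8}$$
*Rank-$r$ LoRA satisfies (8) without the term $e^{-q}$. If $E_1$ is supported on the first $D$ rows and rank-$r$ LoRA is restricted to those rows, then $d_{\rm tr}$ can also be replaced by $D$.*

*Proof.* Drop the index tr. Let $T=G^{-1/2}X^\top(Y-XB_0)$. The first two terms of (5) equal $\|G^{1/2}\Delta-T\|_F^2$ up to a constant. We have $T=G^{1/2}E_1+M+N$, where
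$$M=G^{-1/2}(X^\top XE_2-E_1),\qquad N=G^{-1/2}X^\top\Xi.$$
The matrix $G^{-1/2}X^\top$ has operator norm at most one and squared Frobenius norm $\hat d$. Hence $\|M\|_F\le\|XE_2\|_F+\|E_1\|_F$. Conditionally on $X$, (F1) gives
$$\mathbb E\|N\|_{\rm op}^2\le3(q+\hat d),\qquad\mathbb P(2\|N\|_{\rm op}^2>\mu)\le e^{-9(q+\hat d)/4}.\tag{9}$$

Put $u=\|G^{1/2}(\hat\Delta-E_1)\|_F$ and $\hat r=\operatorname{rank}\hat\Delta$. Comparing the objective at $\hat\Delta$ and at $E_1$ gives
$$u^2+\mu\hat r\le\mu r+2u\|M\|_F+2u\min\big\{\sqrt{r+\hat r}\,\|N\|_{\rm op},\ \|N\|_F\big\}.$$
If $2\|N\|_{\rm op}^2\le\mu$, the last term is at most $u^2/2+\mu(r+\hat r)$. Otherwise, it is at most $u^2/2+2\|N\|_F^2$. Using also $2u\|M\|_F\le u^2/4+4\|M\|_F^2$, we obtain
$$u^2\le8\mu r+16\|M\|_F^2+8\|N\|_F^2\,\mathbf 1\{2\|N\|_{\rm op}^2>\mu\}.$$
Since $\mathbb E[\|N\|_F^4\mid X]\le3(q\hat d)^2$, the last term has conditional mean at most $8\sqrt3\,q\hat d\,e^{-9(q+\hat d)/8}\lesssim e^{-q}$. Finally,
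$$\|\hat B_{\rm tr}-B_{\rm tr}\|_\Sigma^2\le2\|E_2\|_\Sigma^2+2\zeta u^2/n.\tag{10}$$
Taking expectations and applying Lemma 1 proves (8).

For rank-$r$ LoRA, the same comparison gives $u\le2\|M\|_F+2\sqrt{2r}\,\|N\|_{\rm op}$. We conclude by (9), (10) and Lemma 1.

For the restricted version, let $P$ project onto the first $D$ coordinates. Use $G=PX^\top XP+I$, and replace the factor $X^\top$ in $T,M,N$ by $PX^\top$. The corresponding $\hat d$ is at most $D$. On the range of $P$ the quadratic form of $G$ is unchanged, so (10) still holds. ∎

**Lemma 3 (Gaussian priors).** *Let $F_{\rm sr},F_{\rm tr}\in\mathbb R^{d\times p}$, with $p<\infty$, satisfy $n_z\|\Sigma_z^{1/2}F_z\|_{\rm op}^2\le1$. Let $Z$ be a $p\times q$ standard Gaussian matrix. If $(F_{\rm sr}Z,F_{\rm tr}Z)\in\Theta$ with probability at least $0.85$, then $\mathcal R^*\ge\|F_{\rm tr}\|_{\Sigma_{\rm tr}}^2/150$.*

*Proof.* We may assume $\|F_{\rm tr}\|_{\Sigma_{\rm tr}}>0$. Draw $B_z=F_zZ$. Given both datasets, the columns of $Z$ are independent Gaussians with covariance $(I+H)^{-1}$, where $H=\sum_zF_z^\top X_z^\top X_zF_z$. Put
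$$\tau=\operatorname{Tr}\big[F_{\rm tr}^\top\Sigma_{\rm tr}F_{\rm tr}(I+H)^{-1}\big].$$
Translating a symmetric convex set cannot increase its centered Gaussian measure (Anderson, 1955). Hence, given the data, the loss $\ell=q^{-1}\|\hat B-B_{\rm tr}\|^2_{\Sigma_{\rm tr}}$ of any estimator stochastically dominates a variable $Q$ that is a nonnegative combination of independent $\chi_1^2$ variables and has mean $\tau$.

We have $\mathbb Ee^{-tQ}\le(1+2t\tau)^{-1/2}$. Markov's inequality with $t=25/(2\tau)$ gives $\mathbb P(Q\le\tau/25)\le\sqrt e/5<0.35$. Thus, given the designs, with probability at least $1/2$ the parameter lies in $\Theta$ and $\ell\ge\tau/25$. It follows that $\mathcal R^*\ge\mathbb E\tau/50$.

Finally, $\mathbb EH\preceq2I$. Operator convexity of the inverse gives $\mathbb E\tau\ge\|F_{\rm tr}\|^2_{\Sigma_{\rm tr}}/3$. ∎

*Proof of Theorem 1.* Every $q\times q$ matrix $W$ with $\|W\|_{\rm op}\le1$ is a convex combination of orthogonal matrices. Therefore
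$$(B_{\rm sr},B_{\rm tr})\in\Theta,\ \ \|W\|_{\rm op}\le1\quad\Longrightarrow\quad(B_{\rm sr}W,B_{\rm tr}W)\in\Theta.\tag{11}$$

**Lower bound.** Let $(B_{\rm sr},B_{\rm tr})$ be feasible in (6), and take $F_z=B_z/(4\sqrt q)$ and $p=q$. By (F1), $\|Z\|_{\rm op}\le4\sqrt q$ with probability at least $1-e^{-2q}>0.85$. By (11), Lemma 3 applies. Taking the supremum over feasible pairs gives $\mathcal R^*\ge\omega/2400$.

**Upper bound.** Let $E_{\rm sr}=B_{\rm sr}-\hat B_{\rm sr}$ and $E=B_{\rm tr}-\hat B_{\rm sr}$. Admissible sets are convex and symmetric, so
$$(E_{\rm sr},E)/2\in\Theta,\qquad\|E_{\rm sr}\|_{\rm op}\le2\sqrt q,\qquad\|E\|_{\rm op}\le3\sqrt q.$$

*Step 1: error of the checkpoint.* Let $N=G_{\rm sr}^{-1/2}X_{\rm sr}^\top\Xi_{\rm sr}$. Comparing (3) at $\hat B_{\rm sr}$ and at $B_{\rm sr}$ gives $\|G_{\rm sr}^{-1/2}X_{\rm sr}^\top X_{\rm sr}E_{\rm sr}\|_{\rm op}\le2\|N\|_{\rm op}$. Hence
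$$\|G_{\rm sr}^{1/2}E_{\rm sr}\|_{\rm op}\le2\|N\|_{\rm op}+2\sqrt q.$$
It follows that
$$\kappa_0:=\frac mq\|\Sigma_{\rm sr}^{1/2}E_{\rm sr}\|_{\rm op}^2\le8\zeta_{\rm sr}\Big(1+\frac{\|N\|_{\rm op}^2}q\Big).$$
The first bound in (9), applied to the source, and Lemma 1 give $\mathbb E\kappa_0\lesssim1+d_{\rm sr}/q$.

*Step 2: fine-tuning.* Condition on the source data. Let $\sigma_j$ and $v_j$, $j\le q$, be the singular values and right singular vectors of $\Sigma_{\rm tr}^{1/2}E$. Put $\theta=(q+d_{\rm tr})/n$. Let $\Pi$ project onto the span of those $v_j$ with $\sigma_j^2>\theta$, and let $r$ be its rank.

Apply Lemma 2 with $E_1=E\Pi$. Since $\|E_1\|_F^2\le9qr$, the conditional risk is at most a constant times
$$\frac1q\sum_j\min\{\sigma_j^2,\theta\}+\frac{e^{-q}}n.\tag{12}$$

*Step 3: comparison with the modulus.* Define
$$W=\sum_j\min\{1,\sqrt\theta/\sigma_j\}\,v_jv_j^\top,\qquad\kappa=\max\{4,\ \kappa_0,\ 1+d_{\rm tr}/q\}.$$
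By (11), the pair $(E_{\rm sr}W,EW)/\sqrt\kappa$ lies in $\Theta$. It satisfies the source constraint in (6) because $\kappa\ge\kappa_0$. It satisfies the target constraint because $n\|\Sigma_{\rm tr}^{1/2}EW\|_{\rm op}^2\le n\theta\le q\kappa$. Therefore
$$\frac1q\sum_j\min\{\sigma_j^2,\theta\}=\frac1q\|EW\|_{\Sigma_{\rm tr}}^2\le\kappa\,\omega.$$
Substituting this into (12) and averaging over the source data proves (7). For Remark 4.1, omit Step 2 and take $W=I$ and $d_{\rm tr}=0$. ∎

## B PROOF OF THEOREM 2

Write $B=B_{\rm sr}=B_{\rm tr}$. The ridge error is $E=B-\hat B_{\rm sr}=G_{\rm sr}^{-1}(B-X_{\rm sr}^\top\Xi_{\rm sr})$. Since $BB^\top\preceq qI$,
$$\mathbb E[EE^\top\mid X_{\rm sr}]=G_{\rm sr}^{-1}(BB^\top+qX_{\rm sr}^\top X_{\rm sr})G_{\rm sr}^{-1}\preceq qG_{\rm sr}^{-1}\preceq q\zeta_{\rm sr}S.\tag{13}$$

For $r\ge0$, let $\Pi$ project onto the top $r$ eigenvectors of $S^{1/2}\Sigma_{\rm tr}S^{1/2}$. Set $E_1=S^{1/2}\Pi S^{-1/2}E$ and $E_2=E-E_1$. By (13), Lemma 1 and $S\preceq I$,
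$$\operatorname{rank}E_1\le r,\qquad\mathbb E\|E_1\|_F^2\lesssim qr,\qquad\mathbb E\|E_2\|_{\Sigma_{\rm tr}}^2\lesssim q\sum_{j>r}c_j.\tag{14}$$
Apply Lemma 2 conditionally on the source data, with $r=r_*$. Both risk bounds follow, since
$$\frac{r_*}n+\sum_{j>r_*}c_j=\sum_j\min\{c_j,1/n\}\le2\mathcal L.$$

Next, consider ridge regression on the pooled data, with $G=I+X_{\rm sr}^\top X_{\rm sr}+X_{\rm tr}^\top X_{\rm tr}$. As in (13), its risk is at most $\mathbb E\operatorname{Tr}(\Sigma_{\rm tr}G^{-1})$. Moreover,
$$I+m\Sigma_{\rm sr}+n\Sigma_{\rm tr}\preceq(\zeta_{\rm sr}+\zeta_{\rm tr})G.$$
Lemma 1 now gives $\mathcal R^*\lesssim\mathcal L$.

Finally, let $\mathcal K=\mathcal K_{\rm op}$ and $q\ge d$. Take $F_{\rm sr}=F_{\rm tr}=\frac14(I+m\Sigma_{\rm sr}+n\Sigma_{\rm tr})^{-1/2}$. By (F1), $\|F_zZ\|_{\rm op}\le\sqrt q$ with probability at least $1-e^{-2q}$. Lemma 3 gives $\mathcal R^*\ge\mathcal L/2400$. ∎

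## C PROOF OF THEOREM 3

The next lemma places the signal in directions that the source inputs never explore.

**Lemma 4 (Hidden directions).** *Let $A$ and $\Sigma_{\rm tr}$ be diagonal covariances that are constant on a set $\mathcal J$ of $D\ge32$ coordinates, and let $\theta>0$ be the value of $\Sigma_{\rm tr}$ there. Let $U$ consist of $h\ge1$ uniformly random orthonormal columns supported on $\mathcal J$. Take $P_{\rm sr}=\mathcal N(0,A(I-UU^\top))$ and $B_{\rm sr}=B_{\rm tr}=B$. The risk averaged over $U$ is at least $\theta\eta^2/8$ in each of the following cases:*

1. *the procedure is weights-only, $h\le q\le D/8$, $B=\eta\sqrt{q/h}\,[U,0]$, and $\eta^2\le Dh/(16nq\theta)$;*
2. *the procedure is column-wise, $h=1$, $B=\eta U\mathbf 1_q^\top$, and $\eta^2\le D/(16n\theta)$.*

*In both cases, $\|B\|_F^2=q\eta^2$.*

*Proof.* We start with case 1, and assume $\eta\neq0$.

*Step 1: information in the checkpoint.* Write $U=OU_0$, where $U_0$ is fixed and $O$ is Haar orthogonal on $\mathbb R^{\mathcal J}$ and the identity elsewhere. Since $X_{\rm sr}B=0$, the source labels are pure noise. Since $O$ commutes with $A$, the source inputs are the images under $O$ of inputs drawn for $U_0$. Pretraining is standard, so we may write
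$$\hat B_{\rm sr}=OB_0,\qquad B_0\text{ independent of }O,\qquad U_0^\top B_0=0.$$

Choose, as a function of $B_0$, a $q$-dimensional subspace $V\subset\mathbb R^{\mathcal J}$ that is orthogonal to $U_0$ and contains the restrictions to $\mathcal J$ of the columns of $B_0$. Condition on $B_0$ and on $O|_V$. The checkpoint is now fixed, and $U$ is a uniform frame in a fixed subspace of dimension $D-q\ge7D/8$.

*Step 2: small balls.* Represent $U$ as the polar factor of a standard Gaussian matrix $Z$ with $h$ columns in that subspace. By rotational invariance, $\mathbb E[Z\mid U]=\nu U$ for a scalar $\nu$. By (F1),
$$\nu\ge\mathbb E\sigma_{\min}(Z)\ge\sqrt{7D/8}-\sqrt{D/8}\ge\sqrt{D/3}.$$
For fixed $M$, Jensen's inequality gives $\mathbb Ee^{t\nu\langle U,M\rangle}\le e^{t^2\|M\|_F^2/2}$. The event $\|U-M\|_F^2\le h/4$ forces $M\ne0$ and $\langle U,M\rangle\ge\sqrt{3h/4}\,\|M\|_F$. Its probability is therefore at most $e^{-3\nu^2h/8}\le e^{-Dh/8}$.

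*Step 3: information in the target data.* Let $\hat U$ be the first $h$ columns of the output, restricted to $\mathcal J$ and divided by $\eta\sqrt{q/h}$. Let $\mathcal S$ be the event $\|\hat U-U\|_F^2\le h/4$. Let $\mathbb P$ be the conditional law of $(U,X_{\rm tr},Y_{\rm tr})$, and let $\mathbb Q$ be the same law with $Y_{\rm tr}$ replaced by pure noise.

Under $\mathbb Q$, $\hat U$ is independent of $U$, so $\mathbb Q(\mathcal S)\le e^{-Dh/8}$. Also ${\rm KL}(\mathbb P\|\mathbb Q)=nq\theta\eta^2/2\le Dh/32$. The data processing inequality gives
$$\mathbb P(\mathcal S)\le\frac{Dh/32+\log2}{Dh/8}<\frac12.$$
Outside $\mathcal S$, the loss per output is at least $\theta\eta^2/4$. This proves case 1.

In case 2, the source labels are again pure noise. Each column of the checkpoint has the form $Ob_0$, with $b_0$ independent of $O$ and orthogonal to $U_0$. Each column of the output is computed from that column, $X_{\rm tr}$, and one column of labels. The argument above with $q=h=1$ thus applies to every column. ∎

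*Proof of Theorem 3.* Here $\mathcal L\le1/n+d/m\le2/n$, so Theorem 2 gives $\mathcal R^*\lesssim1/n$. Apply Lemma 4 with $A=I/d$, $D=d$, $\theta=1/d$ and $h=1$. Take $\eta^2=d^2/(16nq)$ in case 1 and $\eta^2=d^2/(16n)$ in case 2. Since $n\ge d^2$, we have $\eta^2\le1$, and so $B\in\mathcal K$. The two lower bounds are the resulting values of $\theta\eta^2/8$. ∎

## D PROOF OF THEOREM 4

**Joint minimax risk.** Fix $\Sigma_{\rm sr}\in\mathfrak S$. The operator $S-(I+mA)^{-1}$ has rank at most $K$, and the $c_j$ are also the eigenvalues of $\Sigma_{\rm tr}^{1/2}S\Sigma_{\rm tr}^{1/2}$. Weyl's inequality gives $c_{j+K}\lesssim j^{-\delta}/m$. Hence
$$\sum_{j>2K}c_j\lesssim K^{1-\delta}/m\le\rho.\tag{15}$$
By Theorem 2, $\mathcal R^*\lesssim\mathcal L\le2K/n+\sum_{j>2K}c_j\lesssim\rho$.

For the converse, the span of the first $2K$ coordinates contains a $K$-dimensional subspace $V$ on which $\Sigma_{\rm sr}-A$ vanishes. For $v\in V$,
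$$m\,v^\top\Sigma_{\rm sr}v\le m(2K)^\delta\,v^\top\Sigma_{\rm tr}v\lesssim n\,v^\top\Sigma_{\rm tr}v.$$
Choose $F=F_{\rm sr}=F_{\rm tr}$ with $K$ columns in $V$ and $nF^\top\Sigma_{\rm tr}F=cI_K$. For a small constant $c$, the norm conditions of Lemma 3 hold. Moreover,
$$\mathbb E\sum_k\bar k^{2s-b}\|(FZ)_{k\cdot}\|_2^2\le q\,(2K)^{2s}\,cK/n=o(q).$$
By Markov's inequality, $FZ\in\mathcal K$ with probability tending to one. Lemma 3 gives $\mathcal R^*\gtrsim K/n=\rho$.

**Upper bound.** Let $P$ project onto the first $D$ coordinates. Start from $P\hat B_{\rm sr}$, where $\hat B_{\rm sr}$ is the ridge checkpoint, and apply rank-$2K$ LoRA to the first $D$ rows. With $E_1,E_2$ from (14) for $r=2K$,
$$B-P\hat B_{\rm sr}=PE_1+\big[PE_2+(I-P)B\big].$$
The projection $P$ commutes with $\Sigma_{\rm tr}$, and $\|(I-P)B\|_{\Sigma_{\rm tr}}^2\lesssim qD^{-2s}$. Lemma 2, (14) and (15) give
$$\mathcal R\lesssim\rho\,(1+D/q)+D^{-2s}.$$
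For $D=\lceil(q/\rho)^{1/(2s+1)}\rceil$, this is $O(\rho+(\rho/q)^{\Gamma_{\rm tr}})$, the claimed rate when $q\ge K$.

Alternatively, ignore the checkpoint. Apply Lemma 2 with $B_0=0$, $E_1=PB$ and $r=\min\{q,D\}$. Since $\|PB\|_F^2\le q$ and $r(q+D)\le2qD$, we get $\mathcal R\lesssim D/n+D^{-2s}$. For $D=\lceil n^{1/(2s+1)}\rceil$, this is $O(n^{-\Gamma_{\rm tr}})$, the claimed rate when $q\le K$. The rank constraint is void here, so this procedure is column-wise and also bounds $\mathcal W_{\rm col}$.

**Lower bound.** We already have $\mathcal W\ge\mathcal R^*\gtrsim\rho$. Put
$$h=\min\{q,K\},\qquad\epsilon=\frac h{nq}=\min\Big\{\frac1n,\frac\rho q\Big\}.$$
Let $D$ be the largest power of two with $D^{2s+1}\epsilon\le1$. Then $D\epsilon\asymp\epsilon^{\Gamma_{\rm tr}}$, and $D\ge32$ for large $n$. If $q>D/8$, then $D\epsilon\le8\rho$ and there is nothing more to prove.

Otherwise, apply case 1 of Lemma 4 with
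$$\mathcal J=\{D,\dots,2D-1\},\qquad\theta=D^{-b},\qquad\eta^2=\frac{D\epsilon}{16\theta}.$$
The signal lies in $\mathcal K$, because $D^{2s-b}\eta^2\le1$. The covariance $A(I-UU^\top)$ differs from $A$ by a matrix of rank $h\le K$. Its $k$-th eigenvalue is $A_{kk}$ for $k<2D-h$. For $k\ge2D-h$ it is $A_{k+h,k+h}$, and $k+h\le2k$. Hence it belongs to $\mathfrak S$, and Lemma 4 gives $\mathcal W\ge D\epsilon/128$.

For column-wise procedures, repeat this construction with $h=1$, $\epsilon=1/n$ and case 2 of Lemma 4. That case has no condition on $q$, and it gives $\mathcal W_{\rm col}\gtrsim n^{-\Gamma_{\rm tr}}$. ∎

## E PROOF OF THEOREM 5

Let $F$ have columns $(mA_{kk})^{-1/2}e_k$ for $k\le2r$. Draw $B=FZ$, where $Z$ is a $2r\times q$ standard Gaussian matrix. Since $2s>\delta$ and $r\le K$,
$$\frac1q\,\mathbb E\sum_k\bar k^{2s-b}\|B_{k\cdot}\|_2^2\lesssim\frac{K^{2s+1-\delta}}m\le\frac{K^{2s+1}}n=o(1).$$
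Thus $B\in\mathcal K$ with probability $1-o(1)$. The same display shows $K=o(m)$. The matrix $X_{\rm sr}F$ is $m\times2r$ with independent $\mathcal N(0,1/m)$ entries, so (F1) gives $\|X_{\rm sr}F\|_{\rm op}\le3$ with probability $1-o(1)$.

Condition on source data for which this norm bound holds. The columns of $Z$ are then independent Gaussians with covariance
$$C=(I+F^\top X_{\rm sr}^\top X_{\rm sr}F)^{-1}\succeq I/10.$$
Hence the first $2r$ rows of $\Sigma_{\rm tr}^{1/2}(B-\hat B_{\rm sr})$ equal $\Lambda C^{1/2}(Z'+M)$. Here $Z'$ is standard Gaussian, $M$ is fixed, and $\Lambda$ is diagonal with $\Lambda^2\succeq(2r)^{-\delta}m^{-1}I$.

Choose $V$ with $q-2r$ orthonormal columns such that $MV=0$. Since $q\ge10r$, (F1) with $t=\sqrt{q/20}$ gives
$$\sigma_{2r}(Z'+M)\ge\sigma_{2r}(Z'V)\ge\sqrt{q-2r}-\sqrt{2r}-t\ge\sqrt{q/20},$$
with probability at least $1-e^{-q/40}>0.22$. On this event, the Eckart–Young theorem shows that every update of rank at most $r$ leaves a loss per output of at least
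$$\frac rq\cdot\frac{(2r)^{-\delta}}m\cdot\frac1{10}\cdot\frac q{20}\asymp\frac{r^{1-\delta}}m.$$
For large $n$, this loss bound and the event $B\in\mathcal K$ hold together with probability at least $1/5$. Averaging over the prior proves the theorem. ∎
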